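\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Sharp thresholds for the extended ADMM]{Sharp Penalty Thresholds for the Extended ADMM on Nonconvex Nonseparable Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
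We study the extended Alternating Direction Method of Multipliers (ADMM) with cycle order $1\to3\to2\to3$. Liu \cite{Liu} proved its convergence under the Kurdyka--\L{}ojasiewicz property when the second block is convex and the objective does not couple the first block with the third. We remove both conditions, add no proximal terms, and allow any number $p$ of lower semicontinuous blocks. On the problems covered by \cite{Liu}, our range of penalty parameters is always strictly larger. Periodic orbits show that the range is optimal for four families of problem classes, one of which allows arbitrary coupling strengths when the objective is convex in the smooth variable. For example, if the smooth variable enters the objective through a separate $L$-smooth term, convergence is guaranteed exactly when the penalty exceeds $\frac12(1+\sqrt{1+8p})L$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

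This paper concerns the linearly constrained problem
\begin{equation}\label{equ:opt}
\min_{x=(x_1,\dots,x_p),\,z}\ \sum_{i=1}^p\Phi_i(x_i)+F(x,z)\qquad\mathrm{s.t.}\quad Ax:=\sum_{i=1}^pA_ix_i=z,
\end{equation}
where the variables lie in Euclidean spaces, the $\Phi_i$ are proper and lower semicontinuous (lsc), $F$ is smooth, and the $A_i$ are linear. No function is assumed convex. A constraint $Ax+\mathcal CZ=D$ with $\mathcal C$ invertible takes this form after the substitution $z=D-\mathcal CZ$, which does not affect the algorithm. Hence the case $p=2$ contains the 3-block model of Liu \cite{Liu}, with its applications to robust principal component analysis and nonnegative matrix completion.

For a penalty $\beta>0$ and a multiplier $\lambda$, the augmented Lagrange function is
\[
\Lb(x,z,\lambda):=\sum_{i=1}^p\Phi_i(x_i)+F(x,z)+\ip{\lambda}{Ax-z}+\frac\beta2\|Ax-z\|^2 .
\]
The classic ADMM minimizes $\Lb$ once in each of $x_1,\dots,x_p,z$ and then updates $\lambda$.

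For two blocks ($p=1$) and a separable objective, nonconvex convergence results go back to Li and Pong \cite{LP} and Hong, Luo and Razaviyayn \cite{HLR}. Themelis and Patrinos \cite{TP} found the tight condition $\beta>\max\{L,2\sigma\}$ for an $L$-smooth, $\sigma$-weakly convex function $F(z)$. Guo, Han and Wu \cite{GHW} allowed a coupling term when $\Phi_1$ is semiconvex. Recently Lin, Yang, Chen and Ma \cite{LYCM} treated two nonsmooth prox-regular blocks under a subtransversality condition.

With three separable blocks, the classic method may fail on convex problems \cite{CHYY}, even if the last constraint block is the identity \cite{XW}. Sun, Toh and Yang \cite{STY} obtained a convergent method for a class of convex problems by updating one variable twice. Zhang, Song, Cai and Han \cite{ZSCH} carried this order, with semidefinite proximal terms, to separable nonconvex problems.

For several coupled blocks, Wang, Yin and Zeng \cite{WYZ} proved convergence of the classic method in two situations. In one, the objective does not couple $x$ with $z$, and $\Phi_2,\dots,\Phi_p$ are restricted prox-regular or piecewise linear. In the other, the whole objective is smooth. General lsc blocks with coupling have been handled by adding proximal terms, as in Jiang, Lin, Ma and Zhang \cite{JLMZ} and Yashtini \cite{Yas}. These works give sufficient conditions on $\beta$.

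We analyze the method called ADMMn in \cite{Liu}, written here for general $p$. Put $x^{k,i}:=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_p^k)$ and $z^{k,0}:=z^k$. One iteration is
\begin{equation}\label{equ:admm}
\left\{\begin{aligned}
&\text{for }i=1,\dots,p:\\
&\qquad x_i^{k+1}\in\argmin_{x_i}\Lb(x_{<i}^{k+1},x_i,x_{>i}^k,z^{k,i-1},\lambda^k),\\
&\qquad z^{k,i}=\argmin_z\Lb(x^{k,i},z,\lambda^k),\\
&z^{k+1}=z^{k,p},\qquad \lambda^{k+1}=\lambda^k+\beta(Ax^{k+1}-z^{k+1}).
\end{aligned}\right.
\end{equation}
The closest earlier result is \cite[Theorem 3.7]{Liu}. It gives finite length of bounded sequences under the Kurdyka--\L{}ojasiewicz (KL) property when $p=2$, the $A_i$ are injective, $\Phi_2$ is convex and continuous on its domain, $\nabla_zF$ is independent of $x_1$, and $\beta$ exceeds a bound $\hat\beta$.

We go beyond this theorem in three ways. (1) We prove convergence for every $p$, for arbitrary lsc blocks, and with all variables coupled (Theorem \ref{thm:converge}). The point is that the $z$-step following block $i$ moves $z$ by roughly $A_i(x_i^{k+1}-x_i^k)$, so its descent does the work of a proximal term. (2) Under the hypotheses of \cite{Liu}, our condition on $\beta$ is strictly weaker than $\beta>\hat\beta$ (Proposition \ref{pro:compare}). (3) We give a lower bound on the penalty for all values of the problem constants, and prove that it is the exact threshold in four families of cases (Theorem \ref{thm:sharp}). This extends the tight bound of \cite{TP} to several blocks and to coupled objectives.

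Section \ref{sec:2} collects the tools, Section \ref{sec:3} proves convergence, and Section \ref{sec:4} proves sharpness. Section \ref{sec:5} states what remains open.

\section{Preliminaries}\label{sec:2}

\textbf{Notations.} We write $W=(x,z,\lambda)$, $\Phi(x):=\sum_i\Phi_i(x_i)$, and
\[
J(x):=\Phi(x)+F(x,Ax)
\]
for the objective on the feasible set. The symbol $\partial$ denotes the limiting subdifferential. We use Fermat's rule and the rules for separable sums and for adding a $C^1$ function \cite[10.1, 10.5, 8.8]{RW}. The letter $C$ denotes positive constants independent of $k$. If $\psi$ is convex and $\nabla\psi$ is $\bar L$-Lipschitz, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{equ:interp}
\begin{aligned}
\psi(u)-\psi(v)-\ip{\nabla\psi(v)}{u-v}&\ge\tfrac1{2\bar L}\|\nabla\psi(u)-\nabla\psi(v)\|^2,\\
\ip{\nabla\psi(u)-\nabla\psi(v)}{u-v}&\ge\tfrac1{\bar L}\|\nabla\psi(u)-\nabla\psi(v)\|^2.
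\end{aligned}
\end{equation}

\begin{definition}
A point $W$ is \emph{critical} if $0\in\partial\Lb(W)$, that is,
\[
Ax=z,\qquad\lambda=\nabla_zF(x,z),\qquad-\nabla_{x_i}F(x,z)-A_i^*\lambda\in\partial\Phi_i(x_i)\quad\text{for all }i.
\]
In that case $0\in\partial J(x)$ as well.
\end{definition}

\begin{definition}[KL property, \cite{BST}]
A continuous concave function $\varphi$ on $[0,\eta)$ is \emph{desingularizing} if $\varphi(0)=0$ and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$. A proper lsc function $P$ has the KL property at $\bar u$ if, for some such $\varphi$,
\begin{equation}\label{equ:KL}
\varphi'(P(u)-P(\bar u))\dist(0,\partial P(u))\ge1
\end{equation}
for all $u$ near $\bar u$ with $0<P(u)-P(\bar u)<\eta$. It is a KL function if this holds at every $\bar u\in\dom\partial P$. Proper lsc semialgebraic functions are KL functions.
\end{definition}

\begin{prop}[Uniformized KL property, {\cite[Lemma 6]{BST}}]\label{pro:UKL}
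If $P$ is constant on a compact set $\Omega$ and has the KL property at its points, then one $\varphi$ gives \eqref{equ:KL} for all $\bar u\in\Omega$ and all $u$ in a neighborhood of $\Omega$ with $0<P(u)-P(\bar u)<\eta$.
\end{prop}

The following quantity will bound the change of $\nabla_zF$ during an $x_i$-step and the next $z$-step by the descent of these two steps.

\begin{definition}[Gain]\label{def:gain}
Let $\ell>0$, $0\le s\le\ell$, $s<1$, $0\le m<1$ and $0\le w\le1$. A triple of vectors $(\delta,a,\gamma)$ is \emph{admissible} if
\[
\ip{a+s\delta}{a-\ell\delta}\le0,\qquad\|\gamma-a\|\le m\|\delta+\gamma\|.
\]
The gain $\kappa=\kappa(s,\ell,m,w)$ is the least constant such that all admissible triples, in every dimension, satisfy
\[
\|\gamma\|^2\le\kappa\bigl(R(\delta,a)+w\|\delta+\gamma\|^2\bigr),\qquad R(\delta,a):=(1-s)\|\delta\|^2+\frac{\|a+s\delta\|^2}{\ell+s}.
\]
\end{definition}

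Set $(t,t',\mu):=(\ell,-s,m)$ for the sign $+$ and $(t,t',\mu):=(-s,\ell,-m)$ for the sign $-$, and define
\begin{equation}\label{equ:kpm}
\kappa^\pm:=\frac{(t+\mu)^2}{(1+t)\bigl((1-\mu)^2+w(1+t)\bigr)}.
\end{equation}

\begin{lemma}[Values of the gain]\label{lem:gain}
The following statements hold.
\begin{enumerate}
\item $\max\{\kappa^+,\kappa^-\}\le\kappa\le\frac{(\ell+m)^2}{(1-m)^2(1-s)}$. If $w>0$, also $\kappa\le\frac{\ell^2}{1-s}+\frac{m^2}{w}$.
\item $\kappa=\max\{\kappa^+,\kappa^-\}$ if $m=w=0$.
\item $\kappa=\kappa^+$ if \textup{(a)} $s=0$ and $\ell<2(1-m)$, or \textup{(b)} $s=\ell\le m$ and $w=0$.
\item $\kappa=\kappa^-$ if $s=\ell\le\frac12$ and either \textup{(a)} $m\le\frac25\ell$, or \textup{(b)} $m\le\ell$ and $w=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n:=1-\mu$ and $g:=(t+\mu)/n$.

(1) The triple $(\delta,t\delta,g\delta)$ is admissible and has $R=(1+t)\|\delta\|^2$, which gives $\kappa\ge\kappa^\pm$. In any admissible triple, $a$ lies in the ball with diameter $[-s\delta,\ell\delta]$. Hence $\|a\|\le\ell\|\delta\|$ and $\|\gamma\|\le\ell\|\delta\|+m\|\delta+\gamma\|$. Since $R\ge(1-s)\|\delta\|^2$, the two upper bounds follow from the triangle and Cauchy--Schwarz inequalities, respectively.

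(2) Here $\gamma=a$, and we may take $\|\delta\|=1$. The number $u:=\|a+s\delta\|^2$ satisfies $u\le(\ell+s)\ip{a+s\delta}{\delta}$. Thus $0\le u\le(\ell+s)^2$ and
\[
\frac{\|a\|^2}{R}\le\frac{s^2+(\ell-s)u/(\ell+s)}{1-s+u/(\ell+s)}.
\]
The right side is monotone in $u$, with endpoint values $\kappa^-$ and $\kappa^+$.

(3) and (4) Since $\kappa$ is nondecreasing in $m$, the case $m=0$ follows by letting $m\downarrow0$. Let $m>0$. We attach a multiplier to a quadratic constraint, as is usual in performance estimation \cite{DT}. With the sign in question, set
\[
\tau:=\frac{n+w}{\mu(t+\mu)},\qquad c:=\frac{t(1+w)+\mu^2}{\mu g^2},\qquad h:=t-t'.
\]
In all four cases $\tau$, $c$ and $g/h$ are positive. We have the identity
\begin{equation}\label{equ:square}
(1+t)\|\delta\|^2+(w-\tau\mu^2)\|\delta+\gamma\|^2+\tau\|\gamma-t\delta\|^2-\frac{\|\gamma\|^2}{\kappa^\pm}=c\|\gamma-g\delta\|^2 .
\end{equation}
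Indeed, $1+t+w+\tau(t^2-\mu^2)=cg^2$ and $\tau(t+\mu^2)-w=cg$, and both sides vanish at $\gamma=g\delta$.

For an admissible triple put $\epsilon:=a-t\delta$, $\xi:=\gamma-g\delta$ and $\Pi:=-\ip{a+s\delta}{a-\ell\delta}/|h|\ge0$. Then
\[
R=(1+t)\|\delta\|^2+\ip\epsilon\delta-\Pi,\qquad-h\ip\epsilon\delta=\|\epsilon\|^2+|h|\Pi.
\]
Adding the nonpositive term $\tau(\|\gamma-a\|^2-\mu^2\|\delta+\gamma\|^2)$ and using \eqref{equ:square}, we get
\begin{align*}
R+w\|\delta+\gamma\|^2-\frac{\|\gamma\|^2}{\kappa^\pm}
&\ge c\|\xi\|^2-2\tau\ip\epsilon\xi+\tau\|\epsilon\|^2-\bigl(2\tau(g-t)-1\bigr)\ip\epsilon\delta-\Pi\\
&\ge\Bigl[\tau-\frac{\tau^2}c+\frac{2\tau(g-t)-1}h\Bigr]\|\epsilon\|^2\\
&\quad+\bigl[\sgn(h)\bigl(2\tau(g-t)-1\bigr)-1\bigr]\Pi.
\end{align*}
The second bracket is nonnegative, because $\tau(g-t)=\frac{(n+w)(1+t)}{n(t+\mu)}$ is at least $1$ for the sign $+$ and negative for the sign $-$. The first bracket equals $\tau gB/h$, where
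\[
B:=2-\frac{n(t+t')}{t+\mu}-\frac{\mu n}{n+w}-\frac{h(n+w)}{n\bigl(t(1+w)+\mu^2\bigr)}.
\]
It remains to check that $B\ge0$.

In case (3a) let $Q:=\ell(1+w)+m^2$. Since $\frac{1+\ell}{\ell+m}\ge1$,
\[
\frac Bm=\frac{1+\ell}{\ell+m}-\frac n{n+w}-\frac{\ell w-nm}{nQ}
\ge\frac w{n+w}-\frac{\ell w-nm}{nQ}
=\frac{m\bigl[n(n+w+wm)-\ell w^2\bigr]}{n(n+w)Q}.
\]
This is nonnegative because $n+wm\ge w$ and $2n>\ell$. In case (3b),
\[
B=\frac{m(2m-m^2-\ell)}{\ell+m^2}\ge0.
\]
In case (4) let $Q:=\ell(1+w)-m^2$. Now $n=1+m$ and
\[
\frac Bm=\frac n{n+w}+\frac{2(\ell w-nm)}{nQ}.
\]
Under (4a) we have $m\le\frac15$ and $\ell\ge2m+m^2$. So $Q\ge2m(1+w)$ and $B/m\ge\frac n{n+w}-\frac1{1+w}\ge0$. Under (4b) we have $\ell-nm\ge-m^2$ and $nQ\ge m(1+m)(2-m)\ge2m$. So $B/m\ge\frac12-m\ge0$.
\end{proof}

\section{Convergence analysis}\label{sec:3}

The following hypotheses are in force up to and including Proposition \ref{pro:bound}.

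\begin{assumption}\label{ass}
There are $L>0$, $\sigma\in[0,L]$, $M_i\ge0$ and $\rho_i\in[0,\infty]$, with $\rho_1=\infty$, such that:
\begin{enumerate}
\item[(a1)] $F$ is $C^1$ and depends on $x_i$ only through $A_ix_i$. On bounded sets, $\nabla_{x_i}F$ is Lipschitz in $(x_{i+1},\dots,x_p,z)$, uniformly in the other variables.
\item[(a2)] For every $x$, $\nabla_zF(x,\cdot)$ is $L$-Lipschitz and $F(x,\cdot)+\frac\sigma2\|\cdot\|^2$ is convex.
\item[(a3)] $\|\nabla_zF(x,z)-\nabla_zF(x',z)\|\le\sum_iM_i\|A_i(x_i-x_i')\|$ for all $x,x',z$.
\item[(a4)] If $\rho_i<\infty$, then $\Phi_i(x_i)+F(x,z)+\frac{\rho_i}2\|A_ix_i\|^2$ is convex in $x_i$.
\item[(a5)] $\beta>\max\{\sigma,\bar M\}$, where $\bar M:=\max_iM_i$, and
\[
\Theta(\beta):=\Bigl(2\sum_{i=1}^p\kappa_i\Bigr)^{1/2}+\frac{M_1}{\beta-M_1}<1.
\]
Here $\kappa_i:=\kappa(s,\ell,m_i,w_i)$, with $s:=\sigma/\beta$, $\ell:=L/\beta$, $m_i:=M_i/\beta$ and $w_i:=\max\{1-\rho_i/\beta,0\}$.
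\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:simple}
Condition (a1) holds whenever $F$ is $C^2$ and the $A_i$ are injective. Condition (a4) is no restriction, since $\rho_i=\infty$ is allowed; it only lets convexity lower the penalty. Condition (a5) holds whenever
\begin{equation}\label{equ:simple}
\beta>\Gamma+\sigma+2\bar M,\qquad\Gamma:=\Bigl(2\sum_{i=1}^p(L+M_i)^2\Bigr)^{1/2}.
\end{equation}
Indeed, with $\bar m:=\bar M/\beta$ we then have $\Gamma/\beta<1-s-2\bar m\le(1-2\bar m)\sqrt{1-s}$. So Lemma \ref{lem:gain}(1) gives $\Theta<\frac{1-2\bar m}{1-\bar m}+\frac{\bar m}{1-\bar m}=1$.
\end{remark}

Let $W^k=(x^k,z^k,\lambda^k)$ be generated by \eqref{equ:admm}. We always take $x^0\in\dom\Phi$, as holds anyway after one iteration. Put
\[
r^k:=Ax^k-z^k,\qquad d_i:=A_i(x_i^{k+1}-x_i^k),\qquad\delta_i:=z^{k,i}-z^{k,i-1},
\]
suppressing $k$ in $d_i$ and $\delta_i$, and let $\Delta_k:=\|r^{k+1}\|+\sum_i(\|d_i\|+\|\delta_i\|)$. The subproblems give, for $1\le i\le p$,
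\begin{align}
&-\nabla_{x_i}F(x^{k,i},z^{k,i-1})-A_i^*\bigl(\lambda^k+\beta(Ax^{k,i}-z^{k,i-1})\bigr)\in\partial\Phi_i(x_i^{k+1}),\label{equ:optx}\\
&\nabla_zF(x^{k,i},z^{k,i})=\lambda^k+\beta(Ax^{k,i}-z^{k,i}).\label{equ:optz}
\end{align}
Taking $i=p$ in \eqref{equ:optz} and then using (a2), we obtain for $k\ge1$
\begin{equation}\label{equ:sandwich}
\lambda^k=\nabla_zF(x^k,z^k),\qquad\frac{\beta-L}2\|r^k\|^2\le\Lb(W^k)-J(x^k)\le\frac{\beta+L}2\|r^k\|^2 .
\end{equation}

We follow the four-lemma pattern of \cite{BST,Liu}; the new ingredient is the first lemma. A merit function with an added residual term, and a KL hypothesis on the original objective, also appear in \cite{LYCM} for a different method.

\begin{lemma}[Descent lemma]\label{lem:descent}
There are $\alpha,c_0>0$ such that $V_k:=\Lb(W^k)+\alpha\|r^k\|^2$ satisfies $V_{k+1}\le V_k-c_0\Delta_k^2$ for all $k\ge1$.
\end{lemma}

\begin{proof}
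Let $G_i:=\nabla_zF(x^{k,i},z^{k,i})$ for $0\le i\le p$. For $i\ge1$ define
\begin{gather*}
\gamma_i:=\frac{G_i-G_{i-1}}\beta,\qquad a_i:=\frac{G_i-\nabla_zF(x^{k,i},z^{k,i-1})}\beta,\\
E_i:=\Lb(x^{k,i-1},z^{k,i-1},\lambda^k)-\Lb(x^{k,i},z^{k,i},\lambda^k),\qquad E:=\sum_iE_i.
\end{gather*}
By (a3), $\|\gamma_i-a_i\|\le m_i\|d_i\|$. Since $G_0=\lambda^k$, \eqref{equ:optz} gives
\begin{equation}\label{equ:relations}
d_1=\delta_1+\gamma_1-r^k,\qquad d_i=\delta_i+\gamma_i\quad(i\ge2),\qquad r^{k+1}=\sum_i\gamma_i.
\end{equation}

First we bound $E_i$ from below. The function $\psi:=F(x^{k,i},\cdot)/\beta+\frac s2\|\cdot\|^2$ is convex with $(\ell+s)$-Lipschitz gradient, and $\nabla\psi(z^{k,i})-\nabla\psi(z^{k,i-1})=a_i+s\delta_i$. The second inequality in \eqref{equ:interp} gives $\ip{a_i+s\delta_i}{a_i-\ell\delta_i}\le0$. Up to an affine function, $\Lb(x^{k,i},\cdot,\lambda^k)/\beta$ equals $\psi+\frac{1-s}2\|\cdot\|^2$, and its gradient vanishes at $z^{k,i}$. By the first inequality in \eqref{equ:interp}, the $z$-step lowers $\Lb$ by at least $\frac\beta2R(\delta_i,a_i)$.

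The $x_i$-step lowers $\Lb$ by at least $\frac\beta2w_i\|d_i\|^2$. For $w_i=0$ this is minimality. For $w_i>0$ it holds because, by (a4), the subproblem stays convex after subtracting $\frac\beta2w_i\|A_ix_i\|^2$. Thus
\begin{equation}\label{equ:Ei}
2E_i/\beta\ge R(\delta_i,a_i)+w_i\|d_i\|^2\ge(1-s)\|\delta_i\|^2 .
\end{equation}

Next we bound $\gamma_i$. For $i\ge2$ the triple $(\delta_i,a_i,\gamma_i)$ is admissible by \eqref{equ:relations}. For $i=1$, choose a linear map $U$ with $\|U\|\le m_1$ and $\gamma_1-a_1=Ud_1$, and set
\[
\tilde\gamma:=\gamma_1+(I-U)^{-1}Ur^k.
\]
By \eqref{equ:relations}, $\tilde\gamma-a_1=U(\delta_1+\tilde\gamma)$, so $(\delta_1,a_1,\tilde\gamma)$ is admissible. Recall that $w_1=0$. With $\chi:=m_1/(1-m_1)$, Definition \ref{def:gain} and \eqref{equ:Ei} yield
\begin{equation}\label{equ:gamma}
\|\gamma_1\|\le\sqrt{2\kappa_1E_1/\beta}+\chi\|r^k\|,\qquad\|\gamma_i\|\le\sqrt{2\kappa_iE_i/\beta}\quad(i\ge2).
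\end{equation}

Finally, let $\nu:=(2\sum_i\kappa_i)^{1/2}$. By (a5) we can fix $q$ with $\chi<q<1-\nu$. Set $\alpha:=q\beta/(1-q)$ and $S:=E+\alpha\|r^k\|^2$. Summing \eqref{equ:gamma} and applying Cauchy--Schwarz twice, we get
\[
\beta\|r^{k+1}\|^2\le\bigl(q\sqrt\beta\|r^k\|+\nu\sqrt E\bigr)^2\le(q+\nu)\bigl(q\beta\|r^k\|^2+\nu E\bigr)\le(q+\nu)(1-q)S.
\]
The multiplier step raises $\Lb$ by $\beta\|r^{k+1}\|^2$. Hence
\[
V_{k+1}-V_k=\frac\beta{1-q}\|r^{k+1}\|^2-S\le-(1-q-\nu)S.
\]
By \eqref{equ:relations}--\eqref{equ:gamma}, $\Delta_k\le C\sqrt S$, and the lemma follows.
\end{proof}

\begin{lemma}[Square summability]\label{lem:square}
If $\{W^k\}$ is bounded, then $V_k$ decreases to a finite limit $V^\star$, and $\sum_k\Delta_k^2<\infty$. Both $\Lb(W^k)$ and $J(x^k)$ tend to $V^\star$.
\end{lemma}

\begin{proof}
The lsc function $\Lb$ is bounded below on bounded sets, so we can sum the inequality of Lemma \ref{lem:descent}. In particular $r^k\to0$, and \eqref{equ:sandwich} gives the last claim.
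\end{proof}

\begin{lemma}[Subgradient bound]\label{lem:sub}
If $\{W^k\}$ is bounded, there is $\vartheta>0$ such that $\dist(0,\partial\Lb(W^{k+1}))\le\vartheta\Delta_k$ and $\dist(0,\partial J(x^{k+1}))\le\vartheta\Delta_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The points $z^{k,i}$ are bounded by Lemma \ref{lem:square}. Denote the left side of \eqref{equ:optx} by $y_i$. For $j>i$, replacing $x_j^k$ by $x_j^{k+1}-A_j^\dagger d_j$, where $A_j^\dagger$ is the pseudoinverse, does not change $\nabla F$. Moreover,
\[
\lambda^k+\beta(Ax^{k,i}-z^{k,i-1})=\lambda^{k+1}-\beta\sum_{j>i}d_j+\beta\sum_{j\ge i}\delta_j.
\]
So (a1) shows that $\Xi_i:=y_i+\nabla_{x_i}F(x^{k+1},z^{k+1})+A_i^*\lambda^{k+1}$ has norm at most $C\Delta_k$. The first bound follows from
\[
\bigl((\Xi_i+\beta A_i^*r^{k+1})_i,\,-\beta r^{k+1},\,r^{k+1}\bigr)\in\partial\Lb(W^{k+1}).
\]
The set $\partial J(x^{k+1})$ contains the vector with components
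\[
y_i+\nabla_{x_i}F(x^{k+1},Ax^{k+1})+A_i^*\nabla_zF(x^{k+1},Ax^{k+1}).
\]
By (a1), (a2) and \eqref{equ:sandwich}, these differ from $\Xi_i$ by at most $C\|r^{k+1}\|$.
\end{proof}

\begin{lemma}[Subsequence convergence]\label{lem:cluster}
If $\{W^k\}$ is bounded, every cluster point $W^\star$ is critical, and $\Lb(W^\star)=J(x^\star)=V^\star$. Moreover, each $x_i^\star$ minimizes $\Lb$ globally when the other variables are fixed at $W^\star$.
\end{lemma}

\begin{proof}
Let $W^{k_j+1}\to W^\star$. Then $Ax^\star=z^\star$ and $\lambda^\star=\nabla_zF(x^\star,z^\star)$. Let $H_i(u)$ be the smooth part of $\Lb$, evaluated at $W^\star$ with $x_i^\star$ replaced by $u$. The smooth part depends on $x$ only through $A_1x_1,\dots,A_px_p$, and $\Delta_k\to0$. Hence minimality of $x_i^{k_j+1}$ gives
\[
\limsup_j\Phi_i(x_i^{k_j+1})+H_i(x_i^\star)\le\Phi_i(u)+H_i(u)\qquad\text{for every }u.
\]
By lower semicontinuity, $x_i^\star$ minimizes $\Phi_i+H_i$, and Fermat's rule shows that $W^\star$ is critical. Taking $u=x_i^\star$ gives $\Phi_i(x_i^{k_j+1})\to\Phi_i(x_i^\star)$. Lemma \ref{lem:square} then identifies the values.
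\end{proof}

We can now prove the main convergence theorem.

\begin{theorem}[Global convergence]\label{thm:converge}
Let Assumption \ref{ass} hold, and let $\Lb$ or $J$ be a KL function. Then every bounded sequence generated by \eqref{equ:admm} satisfies $\sum_k\Delta_k<\infty$. Hence $A_ix_i^k$, $z^k$ and $\lambda^k$ converge, and all cluster points are critical. If the $A_i$ are injective, then
\[
\sum_{k=0}^\infty\|W^{k+1}-W^k\|<\infty,
\]
and $W^k$ converges to a critical point.
\end{theorem}

\begin{proof}
Let $(P,u^k)$ be $(\Lb,W^k)$ or $(J,x^k)$, chosen so that $P$ is a KL function. Put $v_k:=V_k-V^\star$. If some $v_k$ with $k\ge1$ is zero, Lemma \ref{lem:descent} gives $\Delta_j=0$ for $j\ge k$. So assume that all these $v_k$ are positive.

By \eqref{equ:sandwich}, $V_k-P(u^k)\le C_1\Delta_{k-1}^2$ for some $C_1>0$. By Lemmas \ref{lem:square} and \ref{lem:cluster}, Proposition \ref{pro:UKL} applies to the cluster set of $\{u^k\}$ and provides a function $\varphi$. Let $k$ be large. If $P(u^k)-V^\star\ge v_k/2$, then \eqref{equ:KL}, Lemma \ref{lem:sub} and concavity give $\vartheta\varphi'(v_k/2)\Delta_{k-1}\ge1$. Otherwise $v_k/2\le C_1\Delta_{k-1}^2$. In both cases the concave function $\tilde\varphi(v):=2\vartheta\varphi(v/2)+2\sqrt{2C_1v}$ satisfies
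\begin{equation}\label{equ:KL2}
\tilde\varphi'(v_k)\Delta_{k-1}\ge1.
\end{equation}
With Lemma \ref{lem:descent} this gives $c_0\Delta_k^2\le\Delta_{k-1}(\tilde\varphi(v_k)-\tilde\varphi(v_{k+1}))$, and therefore
\[
2\Delta_k\le\Delta_{k-1}+\bigl(\tilde\varphi(v_k)-\tilde\varphi(v_{k+1})\bigr)/c_0.
\]
Summing, we obtain
\begin{equation}\label{equ:tail}
T_k:=\sum_{j\ge k}\Delta_j\le\Delta_{k-1}+\tilde\varphi(v_k)/c_0<\infty.
\end{equation}
The other claims follow from $\lambda^{k+1}-\lambda^k=\beta r^{k+1}$ and Lemma \ref{lem:cluster}.
\end{proof}

\begin{theorem}[Convergence rate]
In Theorem \ref{thm:converge}, let the $A_i$ be injective. Suppose that the KL inequality holds at the limit with $\varphi(v)=Cv^{1-\theta}$, $\theta\in[0,1)$. Then $\|W^k-W^\star\|$ tends to zero R-linearly if $\theta\le\frac12$, and is $O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>\frac12$.
\end{theorem}

\begin{proof}
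We may assume $v_k>0$ for all $k\ge1$. Put $\bar\theta:=\max\{\theta,\frac12\}$ and $b:=\bar\theta/(1-\bar\theta)\ge1$. For large $k$, \eqref{equ:KL2} gives $v_k^{\bar\theta}\le C\Delta_{k-1}$, so \eqref{equ:tail} gives $T_k^b\le C(T_{k-1}-T_k)$. If $b=1$, then $T_k$ decays geometrically. If $b>1$, this recursion implies $T_k=O(k^{-1/(b-1)})$ \cite[proof of Theorem 2]{AB}. Finally, $\|W^k-W^\star\|\le CT_k$.
\end{proof}

As in \cite{WYZ}, coercivity on the feasible set is enough for boundedness. It needs no further increase of $\beta$.

\begin{prop}[Boundedness of $\{W^k\}$]\label{pro:bound}
If $J$ is coercive, then all subproblems in \eqref{equ:admm} have solutions and $\{W^k\}$ is bounded.
\end{prop}

\begin{proof}
If $w_i=0$, then (a5) and Lemma \ref{lem:gain}(1) give $2(\ell+m_i)^2<(1+\ell)(1-m_i)^2$. The case $i=1$ yields $\ell<1$. It follows that $\ell+2m_i<1$ whenever $w_i=0$.

The $z$-subproblems are strongly convex. Consider an $x_i$-subproblem, and write $r=Ax-z$. If $w_i=0$, then (a2) and (a3) give, with $b$ independent of $x_i$,
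\[
\Lb\ge J(x)+\ip{\lambda-\nabla_zF(x,z)}r+\frac{\beta-L}2\|r\|^2\ge J(x)+\frac{\beta-L-2M_i}2\|r\|^2-b\|r\|.
\]
So the subproblem is coercive. If $w_i>0$, the subproblem is convex. Along a ray with direction outside $\ker A_i$ it is strongly convex, and along any other ray it differs from $J$ by a constant. It thus has no direction of recession and is again coercive. Being proper and lsc, it attains its minimum.

By Lemma \ref{lem:descent} and \eqref{equ:sandwich}, $J(x^k)+\alpha\|r^k\|^2\le V_1$ for $k\ge1$. Hence $x^k$ and $r^k$ are bounded, and so are $z^k$ and $\lambda^k=\nabla_zF(x^k,z^k)$.
\end{proof}

We close the section by comparing with \cite{Liu}. There the objective is $\Phi_1(X)+\Phi_2(Y)+f(Z)+H(X,Y,Z)$ with $\Phi_2$ convex, and the constraint is $\mathcal AX+\mathcal BY+\mathcal CZ=D$. The operator $\mathcal A$ is injective, $\mathcal B^*\mathcal B\succeq\mu_2I$, $\mathcal C^*\mathcal C\succeq\mu_3I$ and $\mathcal C\mathcal C^*\succeq\mu_4I$, with all $\mu_j>0$. The gradient $\nabla f$ is $L_f$-Lipschitz with $L_f>0$, and $\nabla_ZH$ is independent of $X$ and $M$-Lipschitz in each of $Y$ and $Z$. Along the iterates, $\nabla_YH$ is $L_2$-Lipschitz in $Y$ and $\nabla_ZH$ is $L_3$-Lipschitz in $Z$. The bound $\hat\beta$ is such that every $\beta\ge\hat\beta$ satisfies
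\begin{equation}\label{equ:Liu}
\beta\mu_2-L_2\ge\frac{4(M+L_f)^2}{\beta\mu_4},\qquad\beta\mu_3-L_f-L_3\ge\frac{8(M+L_f)^2}{\beta\mu_4}.
\end{equation}

\begin{prop}\label{pro:compare}
For every choice of these constants, \cite[Theorem 3.7]{Liu} remains true with $\hat\beta$ replaced by a strictly smaller number.
\end{prop}

\begin{proof}
Let $\bar\mu\ge\max\{\mu_3,\mu_4\}$ be the least eigenvalue of $\mathcal C^*\mathcal C$. Substitute $z=D-\mathcal CZ$, reverse the sign of the multiplier, and take
\[
L=\frac{L_f+M}{\bar\mu},\quad\sigma=\frac{L_f+\min\{L_3,M\}}{\bar\mu},\quad M_1=0,\quad M_2=\frac M{\sqrt{\bar\mu\mu_2}},\quad\rho_2=\frac{L_2}{\mu_2}.
\]
The proof of Theorem \ref{thm:converge} uses $\sigma$, $\rho_i$ and the Lipschitz bounds in (a1) only with the remaining variables frozen at iterates. That is what conditions (a3)--(a5) of \cite{Liu} provide. For $\beta\ge\hat\beta$, \eqref{equ:Liu} gives $w_2>4m_2^2$ and $1-s\ge8\ell^2$. Thus $s,m_2<1$, and by Lemma \ref{lem:gain}(1),
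\[
\Theta(\beta)^2\le\frac{4\ell^2}{1-s}+\frac{2m_2^2}{w_2}<1.
\]
The middle expression is continuous at $\hat\beta$, so our (a5) also holds slightly below $\hat\beta$.
\end{proof}

\section{Sharpness and examples}\label{sec:4}

Fix $p$ and the constants $\sigma,L,M_i,\rho_i$. Let $\mathcal P$ be the class of problems \eqref{equ:opt} that satisfy (a1)--(a4) and have injective $A_i$, semialgebraic data and coercive $J$. Call $\beta$ \emph{safe} if, for every problem in $\mathcal P$, the iteration \eqref{equ:admm} is well defined and all its sequences converge to critical points. By Theorem \ref{thm:converge} and Proposition \ref{pro:bound}, condition (a5) implies that $\beta$ is safe.

Multiplying the objective, the multiplier and $\beta$ by one positive factor leaves the primal iterates unchanged. A factor at most $1$ preserves $\mathcal P$. So a counterexample for one penalty gives a counterexample for every smaller penalty.

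\subsection{The exact threshold}

Let $\Theta_\pm$ be the expression $\Theta$ with each $\kappa_i$ replaced by the number $\kappa_i^\pm$ from \eqref{equ:kpm}. Explicitly,
\begin{align*}
\kappa_i^+&=\frac{(L+M_i)^2}{(\beta+L)(\beta-M_i)(1-M_i/\beta)+w_i(\beta+L)^2},\\
\kappa_i^-&=\frac{(\sigma+M_i)^2}{(1-\sigma/\beta)(\beta+M_i)^2+w_i(\beta-\sigma)^2}.
\end{align*}
On $(\bar M,\infty)$, the function $\Theta_+$ is continuous and decreases strictly to $0$. It exceeds $1$ near $\bar M$, since $\lim_{\beta\downarrow M_i}\kappa_i^+\ge1$. So $\Theta_+=1$ has a unique root $\beta_+>\bar M$. Likewise, if $M_1=0$ and $\sigma>0$, then $\Theta_-=1$ has a unique root $\beta_->\sigma$. Otherwise set $\beta_-:=0$. Define
\[
\beta^\star:=\max\{\beta_+,\beta_-\}.
\]

\begin{lemma}[Cycles of period two]\label{lem:cycle}
Let $0<\beta\le\beta^\star$. There is a problem in $\mathcal P$, with scalar blocks and quadratic $F$, on which \eqref{equ:admm} has an orbit with $W^{k+1}=-W^k$ and $r^k\ne0$. If $\beta<\beta^\star$, all subproblems along this orbit have unique solutions.
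\end{lemma}

\begin{proof}
Choose the sign with $\beta^\star=\beta_\pm$. By scaling we may assume that $\beta$ is so close to $\beta^\star$ that $\Theta_\pm(\beta)$ is defined and $\chi:=m_1/(1-m_1)<1$. We construct a problem with penalty $1$ and constants $s,\ell,m_i,\rho_i/\beta$; multiplying it by $\beta$ gives the claim. Let $(t,\mu_i)$ be $(\ell,m_i)$ or $(-s,-m_i)$ according to the sign. Put
\[
K:=\sum_i\kappa_i^\pm,\qquad e:=\frac K{1-\chi},\qquad e_1:=e,\qquad e_i:=0\quad(i\ge2).
\]
The inequality $\Theta_\pm(\beta)\ge1$ says that $e^2\ge K/2$, strictly if $\beta<\beta^\star$. Define
\[
\delta_i:=\frac{(1-\mu_i)\kappa_i^\pm}{t+\mu_i},\qquad d_i:=\frac{(1+t)\delta_i+e_i}{1-\mu_i},\qquad\gamma_i:=t\delta_i+\mu_id_i.
\]
Since $\mu_1=m_1$ for both signs and $w_1=0$, substitution gives
\begin{equation}\label{equ:cyc}
\gamma_i=d_i-\delta_i-e_i=\kappa_i^\pm+\chi e_i,\qquad\sum_i\gamma_i=e,\qquad(1+t)\delta_i^2+w_id_i^2=\kappa_i^\pm.
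\end{equation}
We have $d_i\ne0$ for $i\ge2$. If $p\ge2$, then also $d_1>0$. This is clear for the sign $+$. For the sign $-$ we have $d_1=K-s$ and $K\ge\frac12$, and if $s\ge\frac12$, then $K>\kappa_1^-=s^2/(1-s)\ge s$.

Take $A_i=1$. Let $\Phi_1$ be the indicator function of $\{\pm d_1/2\}$, and for $i\ge2$ let $\Phi_i$ be that of $[-|d_i|/2,|d_i|/2]$. With numbers $c_i$ chosen below, let
\[
F(x,z):=\frac t2z^2+z\sum_{i=1}^p\mu_ix_i+\sum_{i=2}^p\Bigl(c_ix_1x_i-\frac{1-w_i}2x_i^2\Bigr).
\]
This problem has the required constants. We claim that one iteration can proceed as follows:
\[
x_i^0=-\frac{d_i}2,\quad z^0=-\frac12\sum_i\delta_i,\quad\lambda^0=-\frac e2,\qquad x_i^1=\frac{d_i}2,\quad z^{0,i}=z^{0,i-1}+\delta_i.
\]

By \eqref{equ:cyc}, $\nabla_zF(x^0,z^0)=\lambda^0$ and $r^0=-e$. Both sides of \eqref{equ:optz} then equal $\lambda^0+\sum_{j\le i}\gamma_j$. So the $i$th $z$-step is optimal, and it lowers $\mathcal L_1$ by $(1+t)\delta_i^2/2$. Also $r^1=e$, whence $W^1=-W^0$.

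Fix $\varepsilon\ge0$ with $\varepsilon\sum_{i\ge2}d_i^2\le e^2-K/2$. If $\beta<\beta^\star$, choose it so that both inequalities are strict. For $i\ge2$, the $x_i$-subproblem is a quadratic with second derivative $w_i\ge0$ on an interval. Its first derivative contains the term $c_id_1/2$ and no other $c_j$. Choose $c_i$ so that this derivative equals $-\varepsilon d_i$ at $d_i/2$. Then $d_i/2$ is a minimizer, unique if $\varepsilon>0$, and the step lowers $\mathcal L_1$ by $(\varepsilon+w_i/2)d_i^2$.

It remains to check the $x_1$-step. The function $\mathcal L_1$ is even, and the multiplier step raises it by $e^2$. So the primal steps together lower it by $e^2$. By \eqref{equ:cyc}, the move of $x_1$ lowers it by
\[
e^2-\frac K2-\varepsilon\sum_{i\ge2}d_i^2\ge0.
\]
Since $\dom\Phi_1=\{x_1^0,x_1^1\}$, this move is optimal, and uniquely so if $\beta<\beta^\star$. This proves the claim, and evenness continues the orbit.
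\end{proof}

\begin{theorem}[Exact threshold]\label{thm:sharp}
No $\beta\le\beta^\star$ is safe. In each of the following cases, $\beta$ is safe if and only if $\beta>\beta^\star$, and this is equivalent to \textup{(a5)}.
\begin{enumerate}
\item[(s1)] Convexity in $z$: $\sigma=0$, with arbitrary $L$, $M_i$ and $\rho_2,\dots,\rho_p$.
\item[(s2)] Strong coupling: $\sigma=L\le M_i$ and $\rho_i=\infty$ for all $i$.
\item[(s3)] Weak coupling: $\sigma=L$, $M_1=0$, and for each $i\ge2$, either $M_i\le\frac25L$, or $M_i\le L$ and $\rho_i=0$.
\item[(s4)] No coupling with $z$: $M_i=0$ and $\rho_i=\infty$ for all $i$. Here
\[
\beta^\star=\max\Bigl\{\frac{\sqrt{1+8p}-1}2\,L,\ \frac{\sqrt{1+8p}+1}2\,\sigma\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{lem:cycle}. It remains to prove (a5) for $\beta>\beta^\star$. Since $\beta>\beta_+$, we have $\beta>\bar M$ and $\kappa_i^+<\frac12$ for all $i$. The case $i=1$ gives $\ell<1$, so $\beta>\sigma$.

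In case (s1), put $n:=1-m_i$ and $y:=n/(1+\ell)$. If $2n\le\ell$, then $n<\frac12$ and $y<\frac14$, and so
\[
\kappa_i^+=\frac{(1-y)^2}{ny+w_i}>\frac{9/16}{9/8}=\frac12,
\]
a contradiction. Hence Lemma \ref{lem:gain}(3a) applies, and $\Theta=\Theta_+<1$. In case (s2), Lemma \ref{lem:gain}(3b) gives the same conclusion. In case (s3), $\kappa_1^-=\ell^2/(1-\ell)<\frac12$ forces $\ell<\frac12$, so $\Theta=\Theta_-<1$ by Lemma \ref{lem:gain}(4). In case (s4), Lemma \ref{lem:gain}(2) gives
\[
\Theta^2=\max\{\Theta_+^2,\Theta_-^2\}=\max\Bigl\{\frac{2pL^2}{\beta(\beta+L)},\frac{2p\sigma^2}{\beta(\beta-\sigma)}\Bigr\}<1.
\]
Solving $\Theta_\pm=1$ gives the formula for $\beta^\star$.
\end{proof}

For $p=1$ the method is the classic ADMM, and (s4) recovers the bound $\max\{L,2\sigma\}$ of \cite{TP}. With full coupling, $\sigma=M_1=L$, case (s2) gives the exact threshold $\frac12(5+\sqrt{17})L$ for that method.

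Table \ref{tab} lists values for $p=2$. For comparison, if $\mathcal C=-I$ and $L$ is the best Lipschitz constant of $\nabla_zF$ in $z$ along the iterates, then \eqref{equ:Liu} forces $\hat\beta\ge\frac12(1+\sqrt{33})L$. Both application models in \cite{Liu} have $\sigma=0$, so they fall under (s1).

\begin{table}[ht]
\centering
\begin{tabular}{ccclcc}
\hline
$\sigma$&$(M_1,M_2)$&$\rho_2$&$b=\beta^\star/L$ is the largest root of&$\beta^\star/L$&$\hat\beta/L$ in \cite{Liu}\\
\hline
$0$&$(0,0)$&$0$&$2b^3+3b^2-5b-2$&$1.220$&$\ge3.372$\\
$L$&$(0,0)$&$0$&$2b^3-3b^2-5b+2$&$2.375$&$\ge3.372$\\
$L$&$(0,L)$&$0$&$2b^4-b^3-12b^2-3b-2$&$2.841$&$\ge3.372$\\
$0$&$(0,0)$&$\infty$&$b^2+b-4$&$1.562$&not covered\\
$L$&$(0,0)$&$\infty$&$b^2-b-4$&$2.562$&not covered\\
$L$&$(L,L)$&$\infty$&$b^3-3b^2-16b+4$&$5.689$&not covered\\
\hline
\end{tabular}
\caption{Exact thresholds for the order $1\to3\to2\to3$. Decimals are rounded.}\label{tab}
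\end{table}

\begin{remark}\label{rem:gap}
Let all $\rho_i=\infty$, with $\sigma$ and $M_i$ arbitrary. The equation $\Theta_+(\beta_+)=1$ gives $\Gamma^2\le\beta_+(\beta_++L)$. Together with \eqref{equ:simple}, this places the infimum of the safe penalties in $[\Gamma-L/2,\ \Gamma+\sigma+2\bar M]$. The length of this interval does not depend on $p$, whereas $\Gamma\ge\sqrt{2p}\,L$.
\end{remark}

\subsection{Separable problems}

The examples above couple the $x_i$ through $F$. If longer periods are allowed, the threshold in (s4) for $\sigma=L$ is already forced by separable problems.

\begin{prop}
Let $0<\beta<\frac12(1+\sqrt{1+8p})L$. There is a problem \eqref{equ:opt} with $A_i=I$ on $\R^2$, with each $\Phi_i$ the indicator function of a finite set, and with $F=F(z)$ an $L$-smooth quadratic, on which \eqref{equ:admm} has a nonconstant periodic orbit. All subproblems along it have unique solutions.
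\end{prop}

\begin{proof}
Choose $s\in(0,1)$ with $s\le L/\beta$ and $2s^2>b:=(1-s)/p$. By scaling, we may work with penalty $1$ and $F(z)=-\frac s2|z|^2$ on $\mathbb C$. Put
\[
y:=\frac{(p+1)b/2+2s}{pb+2s},\qquad\phi_1:=\frac{(1-y)(b+2s)}b,\qquad\phi_j:=\frac{j-1}p-y\quad(j\ge2).
\]
Then $\sum_j\phi_j=0$ and $y\le1$. The number $\varrho:=sy/(b+s)$ is less than $1$. The inequality $\varrho>\frac12$ is equivalent to $2s^2>b(pb+s)=b$, so it holds.

For a large integer $N$ let $\omega:=2\pi/N$, $\zeta:=\exp(\mathrm i\omega)$ and $u_j:=1+\mathrm i\omega\phi_j$. Set
\[
x_1^0:=bu_1+s\bar\zeta,\quad x_j^0:=bu_j\ \ (j\ge2),\quad z^{0,j}:=1+\frac{\zeta-1}p\sum_{l\le j}u_l,\quad\lambda^0:=-s.
\]
Let $\Phi_j$ be the indicator function of $\{\zeta^nx_j^0:0\le n<N\}$. We have $z^0=1$, $z^{0,p}=\zeta$ and $r^0=s(\bar\zeta-1)$. If $x_l^1=\zeta x_l^0$ for $l\le j$, then
\[
\lambda^0+Ax^{0,j}-z^{0,j}=-sz^{0,j}\qquad(j\ge1),
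\]
which is \eqref{equ:optz}. The $x_j$-step selects the point of $\dom\Phi_j$ nearest to $v_j$, where $v_1=bu_1+2s$ and $v_j=bu_j+sz^{0,j-1}$ for $j\ge2$. Expanding in $\omega$ gives
\begin{align*}
\arg\frac{v_1}{x_1^0}&=\frac{s\omega}{b+s}\Bigl(1-\frac{b\phi_1}{b+2s}\Bigr)+O(\omega^2),\\
\arg\frac{v_j}{x_j^0}&=\frac{s\omega}{b+s}\Bigl(\frac{j-1}p-\phi_j\Bigr)+O(\omega^2)\qquad(j\ge2).
\end{align*}
All these angles equal $\varrho\omega+O(\omega^2)$, so they lie in $(\omega/2,3\omega/2)$ for large $N$. The unique nearest point is therefore $\zeta x_j^0$. Thus $W^1=\zeta W^0$, and rotational symmetry gives $W^k=\zeta^kW^0$.
\end{proof}

\section{Conclusions}\label{sec:5}

Minimizing over the smooth variable after every block makes ADMM converge under the KL property for arbitrary lsc blocks and a fully coupled smooth term. The penalty needed in the worst case grows like $\sqrt p$, and Theorem \ref{thm:sharp} gives its exact value in cases (s1)--(s4). For the remaining constants we have the sufficient condition (a5) and the necessary condition $\beta>\beta^\star$, but we have not determined the exact threshold. Like \cite{Liu}, our analysis requires an invertible constraint operator on the smooth variable.

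\begin{thebibliography}{99}
\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.
\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, \emph{Math. Program.} 155 (2016), 57--79.
\bibitem{DT} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014), 451--482.
\bibitem{GHW} K. Guo, D. Han and T. Wu, Convergence of ADMM for optimization problems with nonseparable nonconvex objective and linear constraints, \emph{Pac. J. Optim.} 14 (2018), 489--506.
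\bibitem{HLR} M. Hong, Z.-Q. Luo and M. Razaviyayn, Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems, \emph{SIAM J. Optim.} 26 (2016), 337--364.
\bibitem{JLMZ} B. Jiang, T. Lin, S. Ma and S. Zhang, Structured nonconvex and nonsmooth optimization: algorithms and iteration complexity analysis, \emph{Comput. Optim. Appl.} 72 (2019), 115--157.
\bibitem{LP} G. Li and T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, \emph{SIAM J. Optim.} 25 (2015), 2434--2460.
\bibitem{LYCM} H. Lin, J. Yang, S. Chen and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.
\bibitem{Liu} Z. Liu, An extended ADMM for 3-block nonconvex nonseparable problems with applications, arXiv:2402.02193, 2024.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
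\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{STY} D. Sun, K.-C. Toh and L. Yang, A convergent 3-block semiproximal alternating direction method of multipliers for conic programming with 4-type constraints, \emph{SIAM J. Optim.} 25 (2015), 882--915.
\bibitem{TP} A. Themelis and P. Patrinos, Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results, \emph{SIAM J. Optim.} 30 (2020), 149--181.
\bibitem{WYZ} Y. Wang, W. Yin and J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, \emph{J. Sci. Comput.} 78 (2019), 29--63.
\bibitem{XW} K. Xu and X. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396, 2026.
\bibitem{Yas} M. Yashtini, Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka--\L{}ojasiewicz property, arXiv:2009.04014, 2020.
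\bibitem{ZSCH} C. Zhang, Y. Song, X. Cai and D. Han, An extended proximal ADMM algorithm for three-block nonconvex optimization problems, \emph{J. Comput. Appl. Math.} 398 (2021), 113681.
\end{thebibliography}

\end{document}
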